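# A Tight $\frac32$ Streaming Lower Bound for Downwards Monotone Graph Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis and Williamson [9], extending an algorithm of Couëtoux [6], obtain a $\frac32$-approximation for covering a 0-1 downwards monotone function by a minimum-cost set of edges. We show that $\frac32$ is the exact approximation threshold for streaming algorithms with near-linear space, for any number of passes from two to $n^{o(1)}$. For an explicit function and unit costs, a randomized algorithm that finds a $(\frac32-\varepsilon)$-approximate solution with $p$ passes and $s$ bits needs $ps\ge n^{1+\varepsilon/2}$, even if the edges arrive in random order. The same bound holds for a proper function. Conversely, for downwards monotone functions and polynomially bounded integer costs, two passes and $O(n/\varepsilon)$ words give ratio $\frac32+\varepsilon$. For small fixed $\varepsilon$, ratio $\frac32-\varepsilon$ is achievable with $O(1/\varepsilon^2)$ passes and $n^{1+O(\varepsilon)}$ space.

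## 1 Introduction

Suppose we are given an undirected graph $G=(V,E)$ on $n$ vertices, edge costs $c(e)\ge0$, and a function $h:2^V\to\{0,1\}$. We want a cheapest edge set that contains an edge leaving each nontrivial set $S$ with $h(S)=1$. The function is *downwards monotone* if all nonempty subsets of a set of value 1 also have value 1. The basic example, $h(S)=1$ iff $|S|<k$, asks for a spanning forest whose trees all have at least $k$ vertices. This problem is APX-hard for every constant $k\ge3$ [4].

Imielińska, Kalantari, and Khachiyan [14] found a greedy 2-approximation for this example, and Goemans and Williamson [12] extended it to all downwards monotone functions. Both algorithms use only edges of a minimum spanning tree. Couëtoux [6] reached $\frac32$ by giving preference to an edge that satisfies two unsatisfied components at once. Davis and Williamson [9] proved the same guarantee for the whole class by dual fitting (see also [7]), and Ranjbarzadeh, Williamson, and Yaghoubizade [19] recently simplified the analysis. We know of no better published guarantee.

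These algorithms examine candidate edges one at a time and remember little more than a forest. It is natural to ask how far any algorithm with so little memory can go. The usual setting for this question is the semi-streaming model [10], in which an algorithm with near-linear memory makes passes over the list of edges. Ferdous, Pothen, and Halappanavar [11] treat the case $k=2$, which is edge cover, and obtain ratio 2 in one pass and $\frac32+\varepsilon$ in two. Coupette, Montaseri, and Lenzen [8] obtain $2+\varepsilon$ in polylogarithmically many passes for problems given by the *proper* functions of [13]. One might expect additional passes to keep improving the ratio. For unit-cost edge cover they do, since maximum matching has an approximation scheme with a constant number of passes [16].

We prove that for downwards monotone functions the improvement stops at $\frac32$. Finding a $(\frac32-\varepsilon)$-approximate solution with $p$ passes and $s$ bits requires
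$$ps\ge n^{1+\varepsilon/2}$$
(Theorem 1). The bound is unconditional and allows randomization and unlimited running time. It holds for unit costs, for a uniformly random edge order, and for two-party communication. It also holds for a proper function. Davis and Williamson ask for an extension of their algorithm to proper functions, and no such extension can go below $\frac32$ in near-linear space and $n^{o(1)}$ passes.

Two algorithms show that the bound is tight for downwards monotone functions with polynomially bounded integer costs. Two passes and $O(n/\varepsilon)$ words suffice for ratio $\frac32+\varepsilon$ (Theorem 2). For small fixed $\varepsilon$, a randomized polynomial-time algorithm reaches $\frac32-\varepsilon$ with $O(1/\varepsilon^2)$ passes and $n^{1+O(\varepsilon)}$ space (Theorem 3). Thus the space needed to improve on $\frac32$ by a small $\varepsilon$ in a constant number of passes is $n^{1+\Theta(\varepsilon)}$.

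The optimum of our hard instances consists almost entirely of two-edge paths, each hidden among many paths that lack one of their edges. The difficulty is that $h$ sees only the vertices of a component, so an algorithm could replace a missing edge by a short detour. We make the graph just sparse enough that detours are rare. Theorem 3 shows that this sparsity is necessary, because with $n^{1+O(\varepsilon)}$ space a spanner supplies the detours. Our lower bound concerns finding a solution rather than estimating its cost, and we do not claim it for the particular function $|S|<k$.

Section 2 describes the hard instances and Section 3 analyzes them. Section 4 gives the two algorithms, and Section 5 lists some open questions.

## 2 The hard instances

We first fix the model. The algorithm knows $V$ and may evaluate $h$ freely. The graph is simple, and costs are integers between $0$ and $n^{O(1)}$. The edges arrive in the same order in every pass, and the solution is produced from the final contents of memory. A word has $O(\log n)$ bits.

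We call $S$ *active* if $h(S)=1$ and *inactive* otherwise. We take $h(V)=0$ and assume that the instance is feasible. A function $f$ is proper if $f(V)=0$, $f(S)=f(V-S)$, and $f(A\cup B)\le\max(f(A),f(B))$ for disjoint $A,B$. For both kinds of function, $F$ is feasible exactly when every component of $(V,F)$ has value 0.

Fix $0<\varepsilon<\frac12$, and let $m$ be a large odd integer. There are $n=3m+1$ vertices: a root $\rho$ with label 0 and, for each $i\in\mathbb Z_m$, three vertices $u_i,v_i,w_i$ with label $i$. Taking sums modulo $m$, define

- $h(S)=1$ iff no nonempty subset of $S$ has label sum 0;
- $f(S)=1$ iff the label sum of $S$ is not 0.

The function $h$ is downwards monotone. Since $m$ is odd, the labels of $V$ sum to 0, and so $f$ is proper. Both can be evaluated in polynomial time. Every solution that is feasible for $f$ is feasible for $h$.

A *cell* is a triple $\{u_i,v_j,w_k\}$ with $i+j+k=0$. Its *left edge* is $u_iv_j$ and its *right edge* is $v_jw_k$. There are $m^2$ cells, and no two share an edge. Set
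$$\gamma=\frac{\varepsilon}{2-\varepsilon},\qquad \alpha=\frac{m^{\gamma}}{m},\qquad \beta=\frac{\ln^2m}{m}.$$
In the random graph $G$, the root is joined to every other vertex. Each cell then independently receives one of four states.

| State | Probability | Edges of the cell placed in $G$ |
|---|---|---|
| full | $\beta$ | both |
| left | $\alpha$ | the left edge if a fair coin shows heads, otherwise none |
| right | $\alpha$ | the right edge if a fair coin shows heads, otherwise none |
| empty | $1-2\alpha-\beta$ | none |

All edges cost 1. For large $m$, each left or right edge is present with probability $\alpha/2+\beta\le\alpha$.

## 3 Analysis of the instances

### 3.1 Some preliminaries

We begin by showing that a good solution must contain many full cells. Throughout this section $\varepsilon$ is fixed and $m\to\infty$.

**Lemma 1.** *With probability $1-o(1)$, the optimum for both $f$ and $h$ is at most $(2+\varepsilon/10)m$.*

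*Proof.* We use the theorem of Frankl, Rödl, and Pippenger (see [18]). For every $\delta>0$ there are $\xi>0$ and $D_0$ with the following property. Suppose a 3-uniform hypergraph has all degrees within $(1\pm\xi)D$ for some $D\ge D_0$, and any two vertices lie in at most $\xi D$ hyperedges. Then some matching covers all but a $\delta$ fraction of the vertices.

Apply this to the full cells, with $\delta=\varepsilon/10$ and $D=\ln^2m$. Two vertices lie in at most one cell. The degree of a nonroot vertex is binomial with mean $D$, so it violates the degree condition with probability at most $2e^{-\xi^2D/3}=o(1/m)$. Hence, with probability $1-o(1)$, there are $\nu\ge(1-\delta)m$ disjoint full cells.

Take the edges of these cells and join every remaining vertex to $\rho$. All components have label sum 0, and the cost is $2\nu+3(m-\nu)\le(2+\delta)m$. $\square$

Let $L=\lceil2/\varepsilon\rceil$. Call a tree in $G-\rho$ *accidental* if it has fewer than $L$ vertices, its vertex set is inactive for $h$, and no two of its edges belong to the same cell.

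**Lemma 2.** *With probability $1-o(1)$, there are at most $\varepsilon m/10$ accidental trees.*

*Proof.* Fix an abstract tree on $j<L$ nodes, a letter $u$, $v$, or $w$ for each node, and a nonempty set of nodes whose labels are to sum to 0. There are $O(1)$ such choices, and each admits $m^{j-1}$ labelings. A labeling that describes a tree with edges in distinct cells appears in $G$ with probability at most $\alpha^{j-1}$.

The expected number of accidental trees is therefore $O((\alpha m)^{L-2})=O(m^{\gamma(L-2)})$. This is $o(m)$, because $L-2<2/\varepsilon-1=1/\gamma$. Markov's inequality finishes the proof. $\square$

**Corollary 1.** *With probability $1-o(1)$, every $(\frac32-\varepsilon)$-approximate solution for $h$ or for $f$ contains both edges of at least $\varepsilon m/4$ cells.*

*Proof.* Assume the conclusions of Lemmas 1 and 2. Such a solution has at most $(3-1.85\varepsilon)m$ edges, so it has at least $1.85\varepsilon m$ components that avoid $\rho$. All of them are inactive for $h$. At most $3m/L\le1.5\varepsilon m$ have $L$ or more vertices, and at most $0.1\varepsilon m$ have an accidental spanning tree. Each of the others contains both edges of a cell. $\square$

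### 3.2 Proof of the lower bound

Suppose that every possible edge is assigned to one of several players, who alone knows whether it is present. The players have private coins and write messages on a shared blackboard. Call a cell *split* if its two edges belong to different players. The main step is the following lemma.

**Lemma 3.** *Fix an assignment and a protocol that writes at most $C$ bits. Suppose that the transcript determines a list $\Lambda$ of at most $n$ cells. Then the expected number of split full cells in $\Lambda$ is at most $\beta(4n+8C/\alpha)$.*

We first derive the lower bound from it.

**Theorem 1.** *Fix $0<\varepsilon<\frac12$, and let $n=3m+1$ with $m$ odd and sufficiently large. Consider either function of Section 2. Suppose that a randomized algorithm with $p$ passes and $s$ bits returns a $(\frac32-\varepsilon)$-approximate solution with probability at least $\frac23$ on every feasible unit-cost graph presented in uniformly random order. Then $ps\ge n^{1+\varepsilon/2}$. Likewise, two parties who each hold part of the edges need $n^{1+\varepsilon/2}$ bits of communication to announce such a solution.*

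*Proof.* Take $N=\lceil16\ln^2m/\varepsilon\rceil$ players, and assign each possible edge independently to a uniformly random player. Each player orders the present edges that it owns uniformly at random. By symmetry, the concatenation of these lists is a uniformly random ordering of $E$.

The players simulate the algorithm by writing its memory on the blackboard after each list. At the end they write the list $\Lambda$ of cells that have both edges in the output. If the output has more than $2n$ edges, then the algorithm has failed, and they write an empty list. In total they write $C=Nps+O(n\log n)$ bits.

By Corollary 1, the expected number of full cells in $\Lambda$ is at least $(\frac23-o(1))\varepsilon m/4\ge\varepsilon m/8$. The expected number of full cells that are not split is $\beta m^2/N\le\varepsilon m/16$. Averaging Lemma 3 over the assignment and the algorithm's random bits gives
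$$\varepsilon m/16\le\beta(4n+8C/\alpha).$$
Thus $C=\Omega(m^{1+\gamma}/\ln^2m)$ and $ps=\Omega(m^{1+\gamma}/\ln^4m)$. The first claim follows because $\gamma>\varepsilon/2$.

For the second claim, give the left edges to one party and all other edges to the other. Every cell is then split, and the same bound on $C$ applies. $\square$

Our proof of Lemma 3 adapts the information argument that Bar-Yossef, Jayram, Kumar, and Sivakumar [3] gave for set disjointness. For distributions $P$ and $Q$, let $\mathrm{hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2/\sqrt2$ be their Hellinger distance. We use one fact from [3]: if a fair bit selects $P$ or $Q$, then the mutual information, in bits, between this bit and a sample from the selected distribution is at least $\mathrm{hel}^2(P,Q)$.

*Proof of Lemma 3.* Let $\Pi$ be the transcript and $\Theta$ the vector of states. Let $X_\kappa\in\{0,1\}^2$ record which edges of cell $\kappa$ are present, and put $I_\kappa=I(X_\kappa;\Pi\mid\Theta)$. The $X_\kappa$ are independent given $\Theta$, so
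$$\sum_\kappa I_\kappa\le I(X;\Pi\mid\Theta)\le C.$$

Fix a split cell $\kappa$, and let $\theta$ denote the states of all other cells. Write $P_{ab}$ for the distribution of $\Pi$ given $\theta$ and $X_\kappa=(a,b)$. The left and right states of $\kappa$ each have probability $\alpha$, so the fact above gives
$$I_\kappa\ge\alpha\,\mathbb E_\theta\big[\mathrm{hel}^2(P_{00},P_{10})+\mathrm{hel}^2(P_{00},P_{01})\big].$$

Given $\theta$, the edges outside $\kappa$ are mutually independent, so we may regard them as private coins of their owners. The probability of a transcript is then a product with one factor for each player. Since $a$ and $b$ belong to different players, $P_{00}P_{11}=P_{10}P_{01}$ pointwise. As $\mathrm{hel}^2(P,Q)=1-\sum\sqrt{PQ}$, it follows that $\mathrm{hel}(P_{00},P_{11})=\mathrm{hel}(P_{10},P_{01})$. The triangle inequality now gives
$$\mathbb E_\theta\,\mathrm{hel}^2(P_{00},P_{11})\le2I_\kappa/\alpha.$$

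For any event $A$, the triangle inequality in $\ell_2$ gives $\sqrt{P_{11}(A)}\le\sqrt{P_{00}(A)}+\sqrt2\,\mathrm{hel}(P_{00},P_{11})$. Hence $P_{11}(A)\le2P_{00}(A)+4\,\mathrm{hel}^2(P_{00},P_{11})$. Take $A$ to be the event $\kappa\in\Lambda$ and average over $\theta$. Since $\Pr[X_\kappa=(0,0)]\ge\frac12$,
$$\Pr[\kappa\in\Lambda\mid\kappa\text{ full}]\le2\Pr[\kappa\in\Lambda\mid X_\kappa=(0,0)]+\frac{8I_\kappa}{\alpha}\le4\Pr[\kappa\in\Lambda]+\frac{8I_\kappa}{\alpha}.$$
Multiplying by $\beta$ and summing over the split cells proves the lemma. $\square$

## 4 Tightness of the lower bound

From now on, $h$ is any downwards monotone function and the edge order is arbitrary.

### 4.1 Some preliminaries

Both algorithms spend their first pass on a minimum spanning forest, discarding the heaviest edge of each cycle that forms. This forest determines all the quantities that we now define.

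Let $E_t$ be the set of edges of cost at most $t\ge0$. The components of $(V,E_t)$ are the *clusters at time $t$*. A cluster $S$ exists during an interval $[b(S),d(S))$. The active clusters form a laminar family $\mathcal L$ of fewer than $2n$ sets. Put $y(S)=d(S)-b(S)$ for $S\in\mathcal L$, and let $Y=y(\mathcal L)$. Here and below, a function applied to a collection denotes the sum over it.

Let $\mathcal L(v)$ be the chain of active clusters containing $v$. Then $\tau(v)=y(\mathcal L(v))$ is the time at which the cluster of $v$ becomes inactive. For an edge $e=uv$, let $\mathcal L(e)=\mathcal L(u)\cup\mathcal L(v)$. Let $\sigma(e)$ be the first time at which the union of the clusters of $u$ and $v$ is inactive, and put $\hat c(e)=c(e)+\sigma(e)$.

For an edge set $M$, let $\mathcal L(M)=\bigcup_{e\in M}\mathcal L(e)$, and let $a_M(t)$ be the number of active components of $(V,E_t\cup M)$. For a function $r$ on $\mathcal L$, define
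$$\Phi(M)=c(M)+\int_0^\infty a_M(t)\,dt,\qquad W_r(M)=r(\mathcal L(M))-\hat c(M).$$

**Lemma 4.** *Any $M\subseteq E$ can be completed with edges of the spanning forest to a feasible solution of cost at most $\Phi(M)$. Moreover, $\Phi(M)\le Y-W_y(M)$.*

*Proof.* Run the algorithm of [12] starting from $M$. That is, scan the forest edges by increasing cost, and add an edge if it joins two components of which at least one is active.

Consider the moment when all edges of cost at most $t$ have been scanned. No scanned edge leaves an active component, since by monotonicity it would have been added. So each active component is a component of $(V,E_t\cup M)$, and there are at most $a_M(t)$ of them. Each later addition reduces their number, so at most $a_M(t)$ added edges cost more than $t$. Integrating gives the cost bound, and taking $t$ large gives feasibility.

For the second claim, an active component of $(V,E_t\cup M)$ is either an active cluster outside $\mathcal L(M)$, or it contains an edge $e\in M$ with $\sigma(e)>t$. Hence $\int a_M\le Y-y(\mathcal L(M))+\sigma(M)$. $\square$

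Call an edge $e$ *useful* if $y(\mathcal L(e))>\hat c(e)$.

**Lemma 5.** *If $e=uv$ is useful, then $\mathcal L(u)\cap\mathcal L(v)=\emptyset$ and $\tau(u),\tau(v)\le c(e)$.*

*Proof.* Suppose that an active cluster contains both ends. Then the clusters of $u$ and $v$ lie in a common active set at all times before $\tau(u)$, so $\sigma(e)=\tau(u)$. The clusters in $\mathcal L(v)-\mathcal L(u)$ disappear by time $c(e)$. Thus $y(\mathcal L(e))\le\sigma(e)+c(e)$, a contradiction. In particular, the cluster containing both ends at time $c(e)$ is inactive. $\square$

Fix an optimal forest $F^*$, of cost OPT. For a component $K$ of $F^*$, let $e_1,e_2,\dots$ be its edges in order of decreasing cost. Write $c_1\ge c_2\ge\cdots$ for their costs, with $c_i=0$ if $e_i$ does not exist. Let $n(S)$ be the number of components of $F^*$ that meet $S$, and define the *share* of $K$ by
$$r[K]=\sum_{S\in\mathcal L:\,S\cap K\ne\emptyset}\frac{r(S)}{n(S)}.$$
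The shares sum to $r(\mathcal L)$. A component without edges is an inactive vertex and has share 0, so we ignore such components. The next lemma uses the birooted orientation of [9], rooted at the heaviest edge as in [19].

**Lemma 6.** *We have $y[K]\le c(K)+c_1$. If $0\le r\le y$ and $r(\mathcal L(e_1))\le\hat c(e_1)+\delta$, then $r[K]\le c(K)+c_2+\delta$.*

*Proof.* Direct the other edges of $K$ towards $e_1$. An active cluster that meets $K$ but is not in $\mathcal L(e_1)$ is left by one of these arcs. The clusters left by an arc $a$ are nested and disappear by time $c(a)$, so their total $y$-value is at most $c(a)$. For every $0\le r\le y$ we obtain
$$r[K]\le c(K)-c_1+r(\mathcal L(e_1)).$$
At time $c_1$ the inactive set $K$ lies in one cluster, so $y(\mathcal L(e_1))\le2c_1$. At time $c_2$ it is covered by the clusters of the two ends of $e_1$, so $\hat c(e_1)\le c_1+c_2$. Both claims follow. $\square$

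### 4.2 Two passes

As a warmup, we match the constant $\frac32$. Algorithm 1 carries the local-ratio matching algorithm of Paz and Schwartzman [17] from vertices over to chains of clusters.

```
Pass 1: compute a minimum spanning forest; r ← y
Pass 2: for each edge e = uv do
    g ← r(L(e)) − ĉ(e)
    if g > ε·c(e) then
        push e on a stack     // r_e denotes r at this moment
        on each of the chains L(u) and L(v), lower r by a total of g
            (or to zero), exhausting larger clusters first
M ← ∅
while the stack is not empty do
    pop e, and add it to M if this increases W_{r_e}(M)
Return the completion of M given by Lemma 4
```
**Algorithm 1:** The two-pass algorithm.

Only useful edges are pushed, so the two chains are disjoint. The functions $r_e$ need not be stored, since they can be recomputed from the stack.

**Theorem 2.** *Let $0<\varepsilon\le1$. For downwards monotone functions and polynomially bounded integer costs, Algorithm 1 is a deterministic $(\frac32+\varepsilon)$-approximation algorithm that uses two passes and $O(n/\varepsilon)$ words.*

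*Proof.* Suppose that pushing $e$, with value $g$, changes $r$ to $r'$. Let $M'$ be the set $M$ just before $e$ is popped, and put $a=(r-r')(\mathcal L(M'))$. Then $W_r(M')=W_{r'}(M')+a$.

Suppose $a<g$. The family $\mathcal L(M')$ meets each chain of $e$ in a top segment. The push removed from such a segment the smaller of $g$ and its whole $r$-value, and as $a<g$ it removed the whole value. Hence $r(\mathcal L(M')\cap\mathcal L(e))=a$, and
$$W_r(M'+e)=W_r(M')+g-a=W_{r'}(M')+g.$$
So whether or not $a<g$, we have $W_r(M)\ge W_{r'}(M')+g$ after the pop.

Now let $r$ denote the final function. Each push lowers $r(\mathcal L)$ by at most $2g$, so by induction $W_y(M)\ge\frac12(Y-r(\mathcal L))$. Each push also lowers $r(\mathcal L(e))$ by at least $g$. Thus every edge, pushed or not, ends with $r(\mathcal L(e))\le\hat c(e)+\varepsilon c(e)$. By Lemmas 4 and 6, the solution costs at most
$$\sum_K\frac{y[K]+r[K]}2\le\sum_K\Big(c(K)+\frac{c_1+c_2+\varepsilon c_1}2\Big)\le\Big(\frac32+\varepsilon\Big)\mathrm{OPT}.$$

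It remains to bound the stack. A push of $e$ removes more than $\varepsilon c(e)/2$ from one of its chains. Charge the push to the largest cluster $T$ of that chain. By Lemma 5, $d(T)\le c(e)$. The clusters inside $T$ have total $y$-value at most $|T|\,d(T)$, so $T$ is charged at most $2|T|/\varepsilon$ times. The maximal clusters of $\mathcal L$ are disjoint, so there are at most $2n/\varepsilon$ pushes. $\square$

A routine reduction shows that the second pass is needed.

**Observation 1.** *For worst-case edge order, a one-pass algorithm with ratio below 2 needs $\Omega(n^2)$ bits, even for edge cover with costs 0 and 1.*

*Proof.* Stream an arbitrary bipartite graph with unit costs. Then choose $a$ and $b$ on opposite sides, and join an extra vertex to $a$ and $b$ at cost 1 and to all other vertices at cost 0. A solution with ratio below 2 contains $ab$ if and only if $ab$ is an edge. This solves the index problem on $\Omega(n^2)$ bits, whose randomized one-way communication complexity is linear [15]. $\square$

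### 4.3 Going below $\frac32$

We now match the order of the exponent in Theorem 1, without optimizing constants. Fix an integer $q\ge2$, and let $\eta=1/(16q)$.

Call $S\in\mathcal L$ *long* if $b(S)\le d(S)/4$ and $\tau(v)\le2d(S)$ for $v\in S$. Long clusters are pairwise disjoint. Indeed, if $v\in S\subsetneq S'$ and both clusters were long, then
$$d(S)\le b(S')\le d(S')/4\le\tau(v)/4\le d(S)/2,$$
although $d(S)>0$. Call an edge *snug* if it joins two different long clusters $S,S'$ and costs at most $(1+\eta)\min(d(S),d(S'))$.

A *certificate* consists of a half-integral function $0\le r\le y$, a set $Z$ of long clusters, and a graph $B$ with at most $2n^{1+1/q}$ edges whose nodes are the long clusters outside $Z$. An edge $e$ *violates* the certificate if either

- $r(\mathcal L(e))>\hat c(e)$, or
- $e$ is snug and joins two nodes of $B$ at distance more than $2q-1$ in $B$.

A component of $F^*$ is *spoiled* if its edge $e_1$ or $e_2$ violates the certificate.

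**Lemma 7.** *Given the spanning forest and a set $R\subseteq E$, we can compute a certificate that no edge of $R$ violates, and a feasible solution of cost at most*
$$\Big(\frac32-\frac1{480q}\Big)\mathrm{OPT}+\sum_{K\text{ spoiled}}c(K).$$
*For fixed $q$, this takes polynomial time and $O(n+|R|)$ words.*

The theorem follows from this lemma by Clarkson's reweighting method [5], used in the way that Assadi [2] uses it for matchings.

**Theorem 3.** *Fix an integer $q\ge2$. For downwards monotone functions and polynomially bounded integer costs, a randomized polynomial-time algorithm with $O(q^2)$ passes and $O(n^{1+2/q}\log^2n)$ bits finds a $(\frac32-\frac1{1000q})$-approximate solution with probability $1-o(1)$.*

*Proof.* Let $T=6000q^2$ and $\lambda=\lceil n^{1/q}\rceil$. We may assume $n\ge2^T$, since smaller instances can be solved exactly. A certificate can be written with $\ell=O(n^{1+1/q}\log n)$ bits.

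We run $T$ rounds and store the certificate of each. The weight of an edge is $\lambda^j$, where $j$ is the number of stored certificates that it violates. A round uses one pass to draw $\lambda(\ell+n)$ edges independently, in proportion to weight, by reservoir sampling. It then applies Lemma 7 to the sample. We return the cheapest solution found. The resource bounds follow.

Consider a fixed certificate whose violators carry more than a $1/\lambda$ fraction of the current weight. The sample misses all of them with probability at most $e^{-(\ell+n)}$. By a union bound over the $2^\ell$ certificates, with probability at least $1-Te^{-n}$ no round produces such a certificate.

In that case each round at most doubles the total weight, which therefore ends at most $2^Tn^2\le n^3$. So each edge violates at most $3q$ of the stored certificates, and each component of $F^*$ is spoiled in at most $6q$ rounds. In some round, the spoiled components cost at most $(6q/T)\mathrm{OPT}=\mathrm{OPT}/(1000q)$. The theorem follows, as $\frac1{480}-\frac1{1000}>\frac1{1000}$. $\square$

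To prove Lemma 7 we build two solutions. The first improves the factor $\frac12$ in the proof of Theorem 2 to $\frac23$.

**Lemma 8.** *We can compute a half-integral $0\le r\le y$ with $r(\mathcal L(e))\le\hat c(e)$ for all $e\in R$, and a set $M\subseteq R$ with $\Phi(M)\le\frac13Y+\frac23r(\mathcal L)$.*

*Proof.* Edges that are not useful satisfy the inequality for any $r\le y$. Replace each useful edge of $R$ by two opposite arcs, and consider the linear program
$$\max\ \sum_{S\in\mathcal L}y(S)(z_S^++z_S^-)-\sum_a\hat c(a)x_a$$
subject to $x\ge0$, $0\le z^\pm\le1$, and
$$z_S^+\le x(\text{arcs with tail in }S),\qquad z_S^-\le x(\text{arcs with head in }S).$$
Its dual minimizes $2Y-r^+(\mathcal L)-r^-(\mathcal L)$ over $0\le r^\pm\le y$, subject to $r^+(\mathcal L(u))+r^-(\mathcal L(v))\le\hat c(uv)$ for each arc $(u,v)$.

The incidence matrix of a union of two laminar families is totally unimodular [20, Ch. 41], so both programs have integral optima. In fact, the primal is a minimum-cost flow problem on two copies of the forest $\mathcal L$ joined by the arcs. The optima can therefore be found in polynomial time with $O(n+|R|)$ words.

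Put $r=(r^++r^-)/2$. Averaging the constraints of two opposite arcs gives the required inequality. The primal optimum gives a multiset $M_2$ of edges with
$$\sum_Sy(S)\min(2,\deg S)-\hat c(M_2)\ge2(Y-r(\mathcal L)),$$
where $\deg S$ counts the edge ends of $M_2$ that lie in $S$.

Process the clusters of $\mathcal L$ from small to large, pairing up the unpaired ends in each until at most one is left. Every cluster with $\deg S\ge2$ then contains a pair. By Lemma 5, the two ends of one edge are never paired with each other. Each member of $M_2$ is paired with at most two others, so we can color $M_2$ with three colors such that paired members get different colors.

Each cluster $S$ is now touched by at least $\min(2,\deg S)$ color classes. Hence some class $M$ has $W_y(M)\ge\frac23(Y-r(\mathcal L))$, and Lemma 4 applies. $\square$

The second solution uses detours. Regard the long clusters as nodes. A *bundle* is a tree of at most $4q$ snug edges on these nodes such that the union of its nodes is inactive.

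**Lemma 9.** *If a family of node-disjoint bundles has edge set $M'$ and node set $Z$, then $\Phi(M')\le Y-d(Z)/(9q)$.*

*Proof.* Root each bundle at a node with largest $d$-value, and direct its edges towards the root. At time $t$ we mark some of the current clusters. A nonroot node $S$ with $t<d(S)$ marks the cluster that contains the tail of its outgoing edge. A root $S$ with $d(S)/4\le t<d(S)$ marks itself. A marked cluster lies inside the node that marked it, so the marked clusters are active and distinct.

Let $Q$ be an active component of $(V,E_t\cup M')$. It contains no marked root. Indeed, while a root is marked, every node of its bundle is connected in $E_t$, and so $Q$ would contain their inactive union.

If all clusters of $Q$ were marked, then following outgoing edges would lead from each to a cluster marked by the parent node, and eventually to a marked root. So $Q$ contains an unmarked active cluster. Thus $a_{M'}(t)$ is at most $a_\emptyset(t)$ minus the number of marks.

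Now integrate over $t$, noting that $\int a_\emptyset=Y$. Consider a bundle whose root has $d$-value $D$. The root saves $\frac34D$. Every other node $S$ saves $d(S)$ and pays at most $(1+\eta)d(S)$ for its edge. The net saving is at least $\frac34D-4q\eta D=D/2$. The $d$-values of the bundle sum to at most $(4q+1)D\le9qD/2$, and the lemma follows. $\square$

It remains to show that a component on which the first solution gains little must look like the two-edge paths of Section 2. Define
$$\Delta(K)=c(K)+c_1-y[K],\qquad\zeta(K)=\big(c(K)-2c_2\big)+4\Delta(K).$$
Both terms of $\zeta(K)$ are nonnegative, the second by Lemma 6.

**Lemma 10.** *If $\zeta(K)<\eta\,c(K)/3$, then $e_1$ and $e_2$ exist and are snug, and the three components of $K-e_1-e_2$ are long clusters with $d$-value at least $c(K)/3$.*

*Proof.* Write $\Delta$ and $\zeta$ for $\Delta(K)$ and $\zeta(K)$. The *pieces* of $K$ at time $t$ are the components formed by its edges of cost at most $t$. The integral of the number of pieces over $[0,c_1)$ is $c(K)+c_1$. The share $y[K]$ is the integral over the same interval of $\sum1/n(S)$, where $S$ ranges over the active clusters at time $t$ that meet $K$.

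Each piece lies in one cluster, so this sum is at most the number of pieces. It is smaller by at least $\frac12$ if the cluster of some piece is inactive, contains a second piece, or contains a vertex outside $K$. Hence every piece is itself an active cluster, except at a set of times of measure at most $2\Delta$.

Both $c_3$ and $c_1-c_2$ are at most $c(K)-2c_2$. Together with the hypothesis, this gives
$$c_2-2\Delta=\frac{c(K)-\zeta}2\ge\frac{c(K)}3>\zeta\ge c_3.$$
So the interval $[c_3,c_2)$ has length greater than $2\Delta$. Throughout this interval, the pieces are the three components of $K-e_1-e_2$. Each of them is therefore an active cluster $S$ with
$$d(S)\ge c_2-2\Delta\ge c(K)/3,\qquad b(S)\le c_3+2\Delta\le\zeta<\eta\,d(S).$$
Finally, for $v\in S$ we have $\tau(v)\le c_1\le(c_2-2\Delta)+\zeta\le(1+\eta)d(S)$. So the three clusters are long and both edges are snug. $\square$

*Proof of Lemma 7.* Take $r$ and $M$ from Lemma 8. By exhaustive search, find a maximal family of node-disjoint bundles with edges in $R$. Let $M'$ be its edge set and $Z$ its node set.

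Build $B$ as the greedy spanner of [1]. Scan the snug edges of $R$ that avoid $Z$, and keep an edge if its nodes are currently at distance more than $2q-1$. Then $B$ has girth greater than $2q$, and hence at most $2n^{1+1/q}$ edges. No edge of $R$ violates $(r,Z,B)$.

Return the cheaper of the completions of $M$ and $M'$. Let $Z_K$ be the set of members of $Z$ contained in $K$. By Lemmas 8 and 9, the cost is at most
$$\frac9{10}\Phi(M)+\frac1{10}\Phi(M')\le\sum_K\phi(K),\qquad\text{where}\quad\phi(K)=\frac{2y[K]+3r[K]}5-\frac{d(Z_K)}{90q}.$$
We always have $\phi(K)\le y[K]\le2c(K)$, which suffices for spoiled components.

If $K$ is not spoiled, then Lemma 6 gives $r[K]\le c(K)+c_2$. Using $c_1\le c(K)-c_2$, we get
$$\frac{2y[K]+3r[K]}5\le c(K)+\frac{2c_1+3c_2-2\Delta(K)}5\le\frac32c(K)-\frac{\zeta(K)}{10}.$$
If $\zeta(K)\ge\eta\,c(K)/3$, this is at most $(\frac32-\frac1{480q})c(K)$, as required.

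Otherwise, consider the three long clusters given by Lemma 10, and suppose that none is in $Z$. Since $K$ is not spoiled, each of $e_1$ and $e_2$ can be replaced by a path of at most $2q-1$ edges in $B$. The nodes of these two paths cover the inactive set $K$. A spanning tree of their union is then a bundle that avoids $Z$, contradicting maximality. Hence $d(Z_K)\ge c(K)/3$, and $\phi(K)\le(\frac32-\frac1{270q})c(K)$. Summing over all components proves the lemma. $\square$

## 5 Conclusion

In near-linear space, the approximation threshold for downwards monotone functions is 2 for one pass, by [12] and Observation 1. It is $\frac32$ for any number of passes from two to $n^{o(1)}$.

Several questions remain. Our hard function depends on arithmetic coincidences among labels, and the threshold for the function $|S|<k$ with many passes may well be smaller. For proper functions we have only the lower bound, and we do not know whether $\frac32+\varepsilon$ is achievable in near-linear space, even with unlimited running time. Finally, our constants in the exponent $1+\Theta(\varepsilon)$ are far apart, and it would be interesting to know the true constant.
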